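# Same Distribution, Same Generator? What GANs learn at other temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator is trained with standard Gaussian input, but it is often sampled with a smaller input variance, or *temperature*. We ask whether two polynomial generators with the same output distribution at temperature 1 must agree at any other temperature. They always agree at temperature zero: the output moments determine the value at the latent origin, the Gram matrix of the Jacobian there, and the whole local zero-temperature free energy. This needs no assumption on the weights, degrees or latent dimensions, and it follows from a congruence for cumulants modulo prime powers. At positive temperatures agreement can fail, already for cubic generators. We determine exactly how any finite list of cumulants can differ, and exactly which sets of temperatures occur as the set of agreement.

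## 1 Introduction

Li and Dou [LD] ask what a generator has learned once no polynomial discriminator can tell it from the target. Their learner $G$ and target $G^*$ are two-layer networks with polynomial activations and input $\omega\sim\mathcal N(0,I)$. Success means that $G(\omega)$ and $G^*(\omega)$ have nearly the same law.

After training, however, the input distribution is routinely changed. Low-temperature sampling [KD] and the truncation trick [BDS] both pull the input towards the origin. The discriminator never sees the resulting distribution, which raises a question:

> *If a polynomial generator matches its target exactly on $\mathcal N(0,I)$, what does it get right on $\mathcal N(0,\tau I)$?*

Two easy cases point in opposite directions. If $G$ is $G^*$ composed with a rotation, or if both are homogeneous of the same degree, they agree for every $\tau$. For smooth generators even $G(0)$ is undetermined, because in two or more dimensions there are Gaussian-preserving diffeomorphisms that move the origin. General polynomial generators lie strictly between these cases.

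**Theorem (Main, sketched).** *Two polynomial generators with the same law at $\tau=1$ have, for every $k$, the same $k$-th cumulants to order $\tau^{k-1}$ as $\tau\to0$. This and agreement at $\tau=1$ are the only constraints on the differences of finitely many cumulants. The laws agree either at all temperatures or at finitely many, and every finite set of temperatures containing 1 occurs.*

For example, the cubics
$$y\Big(w_1+\sum_{i=1}^5w_iz_i\Big)\qquad\text{and}\qquad(1+y)\sum_{i=1}^3w_iz_i\tag{1}$$
in independent $\mathcal N(0,\tau)$ variables have the same law if and only if $\tau=1$.

## 2 Related works

**Polynomial generators.** Li and Dou [LD] study orthonormal hidden units under an invertibility hypothesis on an expectation matrix. We do not use their theorem. (The hypothesis fails as printed: for their cubic $Q$, rotation invariance makes $\omega_1\partial_2Q-\omega_2\partial_1Q$ orthogonal to every power of $Q$.) Chen, Li, Li and Zhang [CLLZ] recover smoothed quadratic and low-rank homogeneous generators up to rotation.

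Recovery up to rotation is impossible in general, since $x^3-3xy^2$ and $x(x^2+y^2)$ have the same law (Grünbaum [Grü]). This pair still agrees at every temperature. Assaad [As] recovers every polynomial up to rotation, but from joint moments at *correlated* inputs, which independent samples do not provide. We treat every polynomial and use only its output law. We know of no earlier work on the temperature question for these generators.

**Gaussian moments modulo primes.** The closest antecedent of our method is Derksen, van den Essen and Zhao [DEZ, Proposition 4.6], which builds on [EWZ]. They use the congruence $\mathbb E f^\ell\equiv f(0)^\ell\pmod\ell$ to study complex polynomials with vanishing moments. The equality $G(0)=G^*(0)$ follows directly from their argument and should be credited to it. Their congruence is the case $k=1$ of Theorem 5, and our contribution there is all $k\ge2$. We were also guided by the principle that reduction modulo primes detects classical limits [Ko].

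**Other tools.** Wick diagrams [Ja], the tree expansion of a critical value, and the description of graph covers by edge labels [Gro] are classical. Hiding a sign along a cycle, as in Theorem 3, is familiar from determinantal point processes [UBMR]. Łojasiewicz's inequality is a standard route from identifiability to stability, also used in [As].

## 3 Preliminary

**Our model.** A *generator* is a real polynomial map $G:\mathbb R^d\to\mathbb R^D$. Learner and target may have different latent dimensions unless we say otherwise. A *two-layer generator* of width $r$ has outputs
$$G_k(x)=\sum_{i=1}^r\alpha_k^{(i)}h(\mathbf v_k^{(i)}\cdot x),$$
where $h$ is a polynomial and the weights are arbitrary.

A generator is two-layer for any $h$ that has nonzero coefficients in the degrees of its monomials. Indeed, linear combinations of the functions $h(cz)$ isolate the powers $z^j$, and $j$-th powers of linear forms span the forms of degree $j$. So both cubics in (1) are two-layer networks with $h(z)=z^2+z^3$.

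**Temperature.** Write $\mathcal L_\tau(G)=G_\#\mathcal N(0,\tau I)$, and let $\mathbb E_\tau$ denote expectation under $\mathcal N(0,\tau I)$. The *agreement set* is
$$\mathcal T(G,G^*)=\{\tau>0:\mathcal L_\tau(G)=\mathcal L_\tau(G^*)\}.$$
For scalar $f$, let $\kappa_k(f;\tau)$ be the $k$-th cumulant of $\mathcal L_\tau(f)$, and put $\kappa_k(f)=\kappa_k(f;1)$.

**Zero temperature.** Let $B_\rho$ be the closed latent ball of radius $\rho$. Define the *zero-temperature free energy*
$$\Lambda_G(\theta)=\max_{x\in B_1}\Big(\langle\theta,G(x)\rangle-\tfrac12\|x\|^2\Big)=\lim_{\tau\to0}\tau\log\mathbb E_\tau\big[e^{\langle\theta,G\rangle/\tau}\mathbf 1_{B_1}\big].$$
For small $\theta$ the function being maximized is strictly concave on $B_1$. By the implicit function theorem, its maximizer $x_G(\theta)$ is interior and analytic in $\theta$. If $J_G$ is the Jacobian of $G$ at the origin, then
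$$\Lambda_G(\theta)=\langle\theta,G(0)\rangle+\tfrac12\theta^\top J_GJ_G^\top\theta+O(\|\theta\|^3).\tag{2}$$
Rotating the input or adding unused latent coordinates changes neither $\mathcal L_\tau$ nor $\Lambda$.

## 4 Statement of the main results

**Theorem 1 (Zero temperature is always learned).** *If $\mathcal L_1(G)$ and $\mathcal L_1(G^*)$ have the same moments, then $\Lambda_G=\Lambda_{G^*}$ near $0$. In particular,*
$$G(0)=G^*(0),\qquad J_GJ_G^\top=J_{G^*}J_{G^*}^\top.$$
*If $J_{G^*}$ has rank $D$, then also $G(B_\rho)=G^*(B_\rho)$ for all sufficiently small $\rho$.*

**Theorem 2 (There is no further constraint).** *Let $R_1,\dots,R_K\in\mathbb R[\tau]$. There exist scalar generators $f,g$ with $\mathcal L_1(f)=\mathcal L_1(g)$ and*
$$\kappa_k(f;\tau)-\kappa_k(g;\tau)=R_k(\tau)\qquad(1\le k\le K)$$
*if and only if $\tau^k(\tau-1)$ divides $R_k$ for each $k$.*

**Theorem 3 (Agreement sets).** *The agreement sets are exactly $(0,\infty)$ and its finite subsets. More precisely:*

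*(a) There is $M=M(d,p)$ such that two generators of degree at most $p$ and latent dimension at most $d$ agree either at all temperatures or at no more than $M$.*

*(b) Every finite set is the agreement set of two generators of degree at most 4. Every singleton is the agreement set of two scalar cubics.*

So matching at finitely many temperatures forces agreement at all of them. The number needed cannot be bounded in terms of the degree alone.

**Theorem 4 (When one temperature suffices).** *Agreement at one positive temperature implies agreement at all temperatures in each of these cases:*

*(a) both generators have degree at most 2;*

*(b) both have latent dimension $d$, and the Jacobian of $G^*$ has rank $d$ at some point.*

By (1), the degree bound in (a) is sharp. For nonconstant $h$ and $D\ge d$, the rank condition in (b) holds for almost all two-layer weights. It is the nonvanishing of a polynomial condition, and it holds when $G^*_k=h(x_k)$ for $k\le d$.

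**Our approach.** A cumulant is a sum over connected diagrams, and a diagram with $e$ edges carries the factor $\tau^e$. Trees dominate at low temperature, so we must extract their contribution from the total at $\tau=1$. Trees are the only connected graphs with no connected cyclic cover of prime degree $\ell$, and the cumulant of order $k\ell$ counts such covers modulo $\ell^k$. The negative results all come from the identity (1). The proofs are in the appendix.

## 5 Warm Up: Two Cubic Generators that Agree at One Temperature

For $a>0$ and variables $y\in\mathbb R$, $w,z\in\mathbb R^5$, put
$$f_a=y\Big(aw_1+\sum_{i=1}^5w_iz_i\Big),\qquad g_a=(a+y)\sum_{i=1}^3w_iz_i,$$
$$U=\Big(w_1+\sum_{i=1}^5w_iz_i\Big)^2,\qquad V=(1+y)^2(z_1^2+z_2^2+z_3^2).$$

**Lemma 1.** *We have $\mathcal L_1(U)=\mathcal L_1(V)$ and $\mathcal L_{a^2}(f_a)=\mathcal L_{a^2}(g_a)$, while*
$$\mathbb E_\tau U-\mathbb E_\tau V=2\tau(\tau-1),\qquad\mathbb E_\tau f_a^2-\mathbb E_\tau g_a^2=2\tau^2(\tau-a^2).\tag{3}$$

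**Remark.** At $\tau=1$, the first three moments of both $U$ and $V$ are $6$, $150$ and $7980$. Equality of all moments amounts to $L_k^{(3/2)}(-\tfrac12)=(2k+1)L_k^{(-1/2)}(-\tfrac12)$, a special case of the classical contiguous relations for Laguerre polynomials.

The discrepancy in (3) can be amplified at will.

**Corollary 1.** *Let $F_0,F_+,F_-$ be generators with values in $\mathbb R^D$, let $\tau\ne1$ be positive, and let $\varepsilon>0$. There are generators with $\mathcal L_1(G)=\mathcal L_1(G^*)$ such that $\mathcal L_1(G)$, $\mathcal L_\tau(G)$ and $\mathcal L_\tau(G^*)$ are within Wasserstein-1 distance $\varepsilon$ of $\mathcal L_1(F_0)$, $\mathcal L_\tau(F_+)$ and $\mathcal L_\tau(F_-)$ respectively.*

## 6 Moment Analysis for Arbitrary Generators

### 6.1 Identifiability with Polynomial Discriminators

Write $f=\sum_\mu c_\mu x_{\mu_1}\cdots x_{\mu_{|\mu|}}$, where $\mu$ runs over a finite set of words in the alphabet $[d]$. The empty word gives the constant term.

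**Definition 1 (Diagrams).** A *diagram* on a finite vertex set assigns one of these words, $\mu(v)$, to each vertex $v$. It also gives a perfect matching of the *legs* $(v,s)$, $1\le s\le|\mu(v)|$. The leg $(v,s)$ carries the letter $\mu(v)_s$, and matched legs must carry the same letter. The matching defines a multigraph, possibly with loops. We write $e(\gamma)$ for the number of edges of a diagram $\gamma$, and $\operatorname{wt}(\gamma)=\prod_vc_{\mu(v)}$ for its weight.

Wick's formula and the moment-cumulant relation give
$$\kappa_k(f;\tau)=\sum_{\gamma\text{ connected on }[k]}\operatorname{wt}(\gamma)\,\tau^{e(\gamma)}=T_k(f)\tau^{k-1}+O(\tau^k),\tag{4}$$
where $T_k(f)$ is the total weight of the diagrams that are trees. For example, $T_1=f(0)$ and $T_2=\|\nabla f(0)\|^2$.

**Lemma 2.** *For small $t$, we have $\Lambda_f(t)=\sum_{k\ge1}T_k(f)\,t^k/k!$.*

**Theorem 5 (Cumulant congruence).** *Regard the $c_\mu$ as indeterminates. For every $k\ge1$ and every odd prime $\ell$, the following holds in $\mathbb Z[(c_\mu)]$:*
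$$\kappa_{k\ell}(f)\equiv(-1)^k\,\ell^{k-1}\big(\kappa_k(f)-T_k(f)\big)^\ell\pmod{\ell^k}.$$

**Remark.** For $f=(1+x)^2$ we have $\kappa_2=6$, $T_2=4$ and $\kappa_{10}=2043740160$. With $k=2$ and $\ell=5$, both sides are $10$ modulo $25$.

### 6.2 Sample Complexity

Although its proof is arithmetic, Theorem 1 is stable for networks of bounded width.

**Theorem 6.** *Fix integers $r,p,m\ge1$ and $b>0$. There are $q,C,\eta>0$, depending only on these, with the following property. Let $G,G^*$ be two-layer generators of width at most $r$ and activation degree at most $p$, with any $d$ and $D$. Suppose that, at temperature 1, each output has second moment at most $b$, and all mixed moments of order at most $q$ differ by at most $\varepsilon\le1$. Then the partial derivatives at $0$ of $\Lambda_G$ and $\Lambda_{G^*}$ of order at most $m$ differ by at most $C\varepsilon^\eta$.*

*These moments of the target can be estimated to accuracy $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-2}\log(2D/\delta))$ samples.*

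No orthogonality, separation or smoothing of the weights is assumed. Some bound on the width is necessary: $\|x\|^2/r$ on $\mathbb R^r$ vanishes at the origin, yet its moments tend to those of the constant 1.

## 7 Discussion

A polynomial generator that defeats every polynomial discriminator has learned the target's local zero-temperature free energy. In general it need not have learned the target's law at any temperature in between.

Three questions remain open. We do not know whether Theorem 4(b) holds when the learner has a larger latent dimension than the target. We do not know whether cubic generators realize every finite agreement set. Finally, our proof of Theorem 6 gives no explicit values of $q$ and $\eta$.

## Appendix A: Omitted Proofs

### A.1 Some Standard Facts and Lemmas

We use three known results.

**Fact 1 (Nullstellensatz over $\mathbb Z$).** The quotient of a finitely generated commutative ring by a maximal ideal is a finite field.

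**Fact 2 ([BCR, Corollary 2.6.7]).** Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $F_2=0$ wherever $F_1=0$. Then $|F_2|\le C|F_1|^\eta$ for some $C,\eta>0$.

**Fact 3 ([CLR], [DM]).** In a semialgebraic family of bounded subsets of $\mathbb R^d$, the volume is a function of the parameters that is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$.

The next lemma is classical. We include its proof.

**Lemma 3.** *Let $\mathbb K$ be the field of those quotients of real-analytic functions on an open ball that are algebraic over $\mathbb R(y_1,\dots,y_d)$. Let $u_1,\dots,u_n\in\mathbb K$ be analytic, with no two differing by a constant. Then $e^{u_1},\dots,e^{u_n}$ are linearly independent over $\mathbb K$.*

*Proof.* Among all counterexamples take a relation with the fewest terms, and divide by its first term. This gives $1+\sum_{i\ge2}a_ie^{u_i-u_1}=0$ with $a_i\in\mathbb K\setminus\{0\}$. The field $\mathbb K$ is closed under differentiation, and each partial derivative of the relation has fewer terms. Hence every $a_ie^{u_i-u_1}$ is constant.

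So $u=u_2-u_1$ is nonconstant, and both $u$ and $e^u$ are algebraic. These properties persist on a generic line segment in the ball. There $u$ and $e^u$ lie in a field of transcendence degree one, so $P(u,e^u)=0$ for a nonzero real polynomial $P$. This contradicts the transcendence of the exponential function. ∎

### A.2 Proof of Lemma 1 and Corollary 1

Work at temperature 1. Put
$$A=w_1+\sum_{i\le5}w_iz_i,\qquad R=(z_1^2+z_2^2+z_3^2)^{1/2},\qquad B=(1+y)R,$$
and
$$\varphi(t)=\mathbb E\,e^{-t^2(1+y)^2/2}=(1+t^2)^{-1/2}\exp\Big(-\frac{t^2}{2(1+t^2)}\Big).$$
Given $z$, the variable $A$ is centered Gaussian with variance $(1+z_1)^2+z_2^2+\dots+z_5^2$. Thus $\mathbb E\cos(tA)=(1+t^2)^{-2}\varphi(t)$.

The density of $R$ is proportional to $r^2e^{-r^2/2}$, so $\mathbb E\cos(sR)=\mathbb E[y^2\cos(sy)]=(1-s^2)e^{-s^2/2}$. Conditioning on $y$ gives
$$\mathbb E\cos(tB)=\varphi(t)+t\varphi'(t)=\Big(1-\frac{t^2}{1+t^2}-\frac{t^2}{(1+t^2)^2}\Big)\varphi(t)=\frac{\varphi(t)}{(1+t^2)^2}.$$
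Hence $|A|$ and $|B|$ have the same law, and so do $U=A^2$ and $V=B^2$.

Given $(w,z)$, the variable $f_1$ has law $\mathcal N(0,U)$. Given $(y,z)$, the variable $g_1$ has law $\mathcal N(0,V)$. Therefore $\mathcal L_1(f_1)=\mathcal L_1(g_1)$. The general case follows from $f_a(ax)=a^3f_1(x)$ and $g_a(ax)=a^3g_1(x)$. Finally, (3) follows from
$$\mathbb E_\tau U=\tau(1+5\tau),\quad\mathbb E_\tau V=3\tau(1+\tau),\quad\mathbb E_\tau f_a^2=\tau^2(a^2+5\tau),\quad\mathbb E_\tau g_a^2=3\tau^2(a^2+\tau).$$

For the corollary, take copies $U_i,V_i$ on $2n$ disjoint blocks of variables, and put
$$X_n=\frac1{2n\tau(\tau-1)}\sum_{i=1}^n(U_i-V_i).$$
At temperature 1, $X_n$ is symmetric and tends to $0$ in $L^2$. At temperature $\tau$ it tends to $1$ in $L^2$. On fresh variables $x$, define
$$\Phi(s,x)=(1-s^2)F_0(x)+\tfrac12s(s+1)F_+(x)+\tfrac12s(s-1)F_-(x).$$
Then $G=\Phi(X_n,x)$ and $G^*=\Phi(-X_n,x)$ have the same law at temperature 1. As $n\to\infty$, they converge in $L^1$ to $F_0$ at temperature 1, and to $F_+$ and $F_-$ at temperature $\tau$. ∎

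### A.3 Proof of Theorem 5

Apply (4) with $\tau=1$ on the vertex set $[k]\times\mathbb F_\ell$. A permutation $\pi$ of the vertices acts on diagrams by moving the word at $v$ to $\pi v$ and the leg $(v,s)$ to $(\pi v,s)$. This preserves weights and connectedness.

*Step 1: stabilizers.* Suppose $\pi$ fixes a connected diagram and one of its vertices. Then $\pi$ fixes each leg at that vertex, hence each partner leg, hence each neighbor. So $\pi$ is the identity.

Let $g\in\mathbb F_\ell^k$ act by $(a,i)\mapsto(a,i+g_a)$. By the previous paragraph, a nonzero element stabilizing a connected diagram has no zero coordinate. Projection to the first coordinate is therefore injective on the stabilizer. So the stabilizer is either trivial or a line spanned by some $(\lambda_1,\dots,\lambda_k)$ with $\lambda_1=1$ and all $\lambda_a\neq0$.

Orbits with trivial stabilizer contribute multiples of $\ell^k$. There are $(\ell-1)^{k-1}$ lines of the above form. The permutation $(a,i)\mapsto(a,\lambda_ai)$ conjugates the diagonal line $L$ to the line spanned by $\lambda$, so all these lines contribute equally. Thus
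$$\kappa_{k\ell}(f)\equiv(\ell-1)^{k-1}\sum_{\Gamma\text{ connected, fixed by }L}\operatorname{wt}(\Gamma)\pmod{\ell^k}.\tag{5}$$

*Step 2: invariant diagrams are covers.* In a diagram $\Gamma$ fixed by $L$, the word at $(a,i)$ depends only on $a$. If the leg $((a,0),s)$ is matched to $((b,\phi),t)$, then $((a,i),s)$ is matched to $((b,i+\phi),t)$ for every $i$.

Here $(b,t)\ne(a,s)$. Otherwise $2\phi=0$, so $\phi=0$ because $\ell$ is odd, and a leg would be matched to itself.

Hence $\Gamma$ descends to a diagram $\gamma$ on $[k]$. Once the edges of $\gamma$ are oriented, its lifts $\Gamma$ correspond bijectively to the $\ell^{e(\gamma)}$ ways of labeling each edge by a shift $\phi\in\mathbb F_\ell$. Every lift has weight $\operatorname{wt}(\gamma)^\ell$.

*Step 3: connected covers.* A connected lift requires $\gamma$ to be connected. In that case fix a spanning tree and label its $k-1$ edges. The tree lifts to $\ell$ disjoint copies, which $L$ permutes cyclically.

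For each remaining edge, exactly one label joins every copy to itself. Any other label connects all the copies, because $\ell$ is prime. So exactly $\ell^{k-1}$ lifts are disconnected, and the sum in (5) equals
$$\sum_{\gamma\text{ connected on }[k]}\big(\ell^{e(\gamma)}-\ell^{k-1}\big)\operatorname{wt}(\gamma)^\ell.$$

The coefficient is $0$ for a tree, and is $-\ell^{k-1}$ modulo $\ell^k$ otherwise. Also,
$$\sum_{\gamma\text{ connected, not a tree}}\operatorname{wt}(\gamma)^\ell\equiv\big(\kappa_k(f)-T_k(f)\big)^\ell\pmod\ell.$$
Substituting into (5) proves the theorem. ∎

### A.4 Proof of Lemma 2

Let $X_j(t)$ be the exponential generating series of weighted tree diagrams in which exactly one leg, carrying the letter $j$, is left unmatched. Deleting the vertex that holds this leg leaves one such tree for each of its other legs. Hence $X=t\nabla f(X)$.

This equation has a unique formal power series solution. The maximizer $x_f(t)$ satisfies it, so $X$ is the Taylor series of $x_f$.

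Deleting the marked vertex from a tree with one marked vertex gives, in the same way,
$$\sum_{k\ge1}kT_k(f)\frac{t^k}{k!}=tf(X(t)).$$
The lemma follows because $\Lambda_f'(t)=f(x_f(t))$ and $\Lambda_f(0)=0$. ∎

### A.5 Proof of Theorem 1

We first show that scalar generators $f,g$ with the same moments at temperature 1 satisfy
$$T_k(f)=T_k(g)\qquad\text{for all }k.\tag{6}$$
Let $\mathcal R\subset\mathbb R$ be the ring generated by their coefficients, and put $\delta=T_k(f)-T_k(g)\in\mathcal R$. Apply Theorem 5 to $f$ and to $g$, subtract, and divide by $\ell^{k-1}$. Since their cumulants agree, we obtain $\delta^\ell\in\ell\mathcal R$ for every odd prime $\ell$.

Suppose $\delta\ne0$. Then every prime is invertible in the finitely generated ring $\mathcal R[1/(2\delta)]$. By Fact 1, this ring maps onto a finite field, in which some prime is zero. This contradiction proves (6).

Apply (6) to $f=\langle\theta,G\rangle$ and $g=\langle\theta,G^*\rangle$ for every $\theta$. Since $\Lambda_G(t\theta)=\Lambda_f(t)$, Lemma 2 shows that $\Lambda_G$ and $\Lambda_{G^*}$ have the same Taylor series. They are analytic, so they agree near $0$. The two displayed equalities follow from (2).

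For the last claim, write $\Lambda$ for the common function. For small $\theta$,
$$G(x_G(\theta))=\nabla\Lambda(\theta),\qquad\tfrac12\|x_G(\theta)\|^2=\langle\theta,\nabla\Lambda(\theta)\rangle-\Lambda(\theta),$$
and the same holds for $G^*$. If $J_{G^*}$ has rank $D$, then $\nabla^2\Lambda(0)$ is invertible. So every $y$ in a neighborhood of $G(0)$ equals $\nabla\Lambda(\theta)$ for some small $\theta$.

By maximality, $x_G(\theta)$ has the least norm among the preimages of $y$ in $B_1$. For $\rho\le1$, therefore, $y\in G(B_\rho)$ if and only if $\|x_G(\theta)\|\le\rho$. This condition is the same for $G^*$. For small $\rho$, both images lie in the neighborhood considered. ∎

### A.6 Proof of Theorem 2

Necessity follows from (4), (6) and agreement at $\tau=1$.

For sufficiency, let $\mathcal A\subset\mathbb R[\tau]^K$ be the set of attainable tuples. Adding two pairs on disjoint variables adds their tuples, and exchanging $f$ and $g$ negates the tuple. So $\mathcal A$ is an additive group. Multiplying both $f$ and $g$ by $c\in\mathbb R$ multiplies the $k$-th entry by $c^k$.

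The matrix $(j^i)_{1\le i,j\le K}$ is invertible. For each $k$ there are therefore integers $n_1,\dots,n_K$ and $N\ne0$ with $\sum_jn_jj^i=N\mathbf 1_{i=k}$ for $1\le i\le K$. So if $(R_1,\dots,R_K)\in\mathcal A$, then $\mathcal A$ contains the tuple with $NR_k$ in position $k$ and zeros elsewhere. Scaling and negating give all its real multiples. Hence $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_K$, where each $\mathcal A_k$ is a real vector space.

Fix $k\le K$ and $j\ge0$, and take fresh variables $\xi,\zeta$. By Lemma 1, the polynomials
$$\xi+c\,\xi^{k-1}\zeta^{2j}U\qquad\text{and}\qquad\xi+c\,\xi^{k-1}\zeta^{2j}V$$
have the same law at temperature 1 for every $c$. The difference of their $k$-th cumulants is a polynomial in $c$ with values in $\mathcal A_k$. So its coefficient of $c$ lies in $\mathcal A_k$.

For any polynomial $F$, we have the following identity of formal series in $t$:
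$$\partial_c\log\mathbb E_\tau e^{t(\xi+cF)}\Big|_{c=0}=t\,\frac{\mathbb E_\tau[Fe^{t\xi}]}{\mathbb E_\tau e^{t\xi}}=t\,\mathbb E_\tau F(\xi+t\tau,\dots).$$
Thus $\partial_c\kappa_k(\xi+cF;\tau)|_{c=0}=k\tau^{k-1}\mathbb E_\tau\partial_\xi^{k-1}F$. By (3), the coefficient in question is
$$2\,k!\,(2j-1)!!\;\tau^{k+j}(\tau-1).$$
As $j$ varies, these polynomials span $\tau^k(\tau-1)\mathbb R[\tau]$. ∎

### A.7 Proof of Theorem 3

*(a)* Pad both latent spaces to dimension $d$, and put $H(x)=\|x\|^2/2$. Suppose the laws differ at some temperature. By the Cramér–Wold theorem, they then differ on a half-space $\{\langle\theta,\cdot\rangle\le s\}$. Put $f=\langle\theta,G\rangle$, $g=\langle\theta,G^*\rangle$ and
$$v(u)=\operatorname{vol}\{H\le u,\ f\le s\}-\operatorname{vol}\{H\le u,\ g\le s\}.$$
By Fubini's theorem,
$$\mathbb P_\tau(f\le s)-\mathbb P_\tau(g\le s)=\frac{F(1/\tau)}{\tau(2\pi\tau)^{d/2}},\qquad F(\lambda)=\int_0^\infty e^{-\lambda u}v(u)\,du.$$
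In particular, $v$ is not almost everywhere zero.

By Fact 3, $v$ is definable jointly in $u$, $s$ and the coefficients of $f$ and $g$. By uniform finiteness in o-minimal structures, $v$ changes sign at most $M=M(d,p)$ times. So there are $u_1,\dots,u_n$, with $n\le M$, such that $v(u)\prod_j(u_j-u)$ is almost everywhere nonnegative or almost everywhere nonpositive.

The Laplace transform of this product is $\prod_j(u_j+\partial_\lambda)F$, which therefore has no positive zero. By Rolle's theorem, each operator $u_j+\partial_\lambda=e^{-u_j\lambda}\partial_\lambda e^{u_j\lambda}$ reduces the number of positive zeros by at most one. Hence $F$ has at most $M$ positive zeros, and $|\mathcal T(G,G^*)|\le M$.

*(b)* Distinct constants give the empty set, and Lemma 1 gives the singletons. Now take $\{\tau_1,\dots,\tau_m\}$ with $m\ge2$, and read indices modulo $m$.

Let $f^{(i)},g^{(i)}$ be copies of $f_{\sqrt{\tau_i}},g_{\sqrt{\tau_i}}$ on $2m$ disjoint blocks of variables. Each is symmetric in law at every temperature, being odd in $w$. Put $P_i=f^{(i)}+g^{(i)}$ and $Q_i=f^{(i)}-g^{(i)}$. For $\epsilon\in\{\pm1\}^m$ and fresh variables $\xi_i$, define a quartic generator with outputs
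$$G_i^\epsilon=\xi_i\,(P_{i+1}+\epsilon_iQ_i)\qquad(1\le i\le m).$$

Negating $P_{i+1}$, $Q_{i+1}$ and $\xi_i$ preserves the joint law at every temperature. Its effect on the generator is to negate $\epsilon_i$ and $\epsilon_{i+1}$. So $\mathcal L_\tau(G^\epsilon)$ depends only on $\prod_i\epsilon_i$. Let $G$ and $G^*$ represent the two values of this product.

At $\tau=\tau_i$, exchanging $f^{(i)}$ and $g^{(i)}$ also preserves the joint law, and it negates $\epsilon_i$ alone. Thus $\tau_i\in\mathcal T(G,G^*)$.

For any other $\tau$, expand $\mathbb E_\tau\prod_i(G_i^\epsilon)^2$ as a multilinear function on $\{\pm1\}^m$. By (3), its coefficient of $\epsilon_1\cdots\epsilon_m$ is
$$(2\tau)^m\prod_i\mathbb E_\tau[P_iQ_i]=(4\tau^3)^m\prod_i(\tau-\tau_i)\ne0.$$
So this moment is not constant in $\epsilon$, and $\mathcal L_\tau(G)\ne\mathcal L_\tau(G^*)$. ∎

### A.8 Proof of Theorem 4

After rescaling the inputs, we may assume that the laws agree at temperature 1.

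*(a)* If $\deg f\le2$, a connected diagram on $k$ vertices has $k-1$ or $k$ edges. Hence
$$\kappa_k(f;\tau)=\tau^{k-1}T_k(f)+\tau^k\big(\kappa_k(f)-T_k(f)\big).$$
By (6), $\langle\theta,G\rangle$ and $\langle\theta,G^*\rangle$ have the same cumulants at every temperature. Their moment generating functions are finite near $0$, so their laws agree. The Cramér–Wold theorem finishes the proof.

*(b)* We first treat the case $D=d$. Again put $H(x)=\|x\|^2/2$.

*Step 1: the density.* Let $G:\mathbb R^d\to\mathbb R^d$ be a polynomial map whose Jacobian determinant $j(x)$ is not identically zero. Its coordinates are algebraically independent, so $\mathbb R(x)$ is algebraic over $\mathbb R(G)\cong\mathbb R(y)$. Choose a nonzero polynomial $\Delta$ such that $x_1,\dots,x_d$ and $1/j$ are integral over $\mathbb R[G,1/\Delta(G)]$.

Over $\{\Delta\ne0\}$, the map $G$ is then a proper local diffeomorphism, hence a finite covering. The set $\{\Delta(G)=0\}$ is null. So on any open ball contained in $\{\Delta\ne0\}$, the law $\mathcal L_1(G)$ has density
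$$\sum_ia_i(y)e^{-u_i(y)},\qquad u_i=H\circ x^{(i)},\qquad a_i=(2\pi)^{-d/2}\,|\det\nabla x^{(i)}|>0.$$
Here the $x^{(i)}$ are the inverse branches of $G$, of which there may be none. The functions $u_i$ and $a_i$ are analytic and algebraic.

This applies to $G^*$ by hypothesis. The common law therefore has a density, so by Sard's theorem it applies to $G$ too. Thus, on every ball avoiding a fixed proper algebraic set,
$$\sum_ia_ie^{-u_i}=\sum_ka_k^*e^{-u_k^*}.\tag{7}$$

*Step 2: comparing exponents.* Let $P\in\mathbb R(y)[Z]$ be the monic minimal polynomial of $H$ over $\mathbb R(G)\cong\mathbb R(y)$, and define $P^*$ likewise. On every ball, $P$ is the minimal polynomial of each $u_i$, and $P^*$ is that of each $u_k^*$.

If $u_i=u_{i'}+c$ for a constant $c$, then $P(Z+c)=P(Z)$, which forces $c=0$. The same holds for the $u_k^*$. If $u_i=u_k^*+c$, then $P(Z+c)=P^*(Z)$. At most one constant satisfies this equation, and it does not depend on the ball. Call it $c_0$.

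Group the exponents in (7) into classes modulo constants. By Lemma 3, the identity holds separately for each class. Since all coefficients are positive, each class occurs on both sides. Within a class, the $u_i$ coincide, the $u_k^*$ coincide, and $u_i=u_k^*+c_0$. So for every bounded measurable $\psi$,
$$\sum_i\psi(y,u_i)\,a_ie^{-u_i}=\sum_k\psi(y,u_k^*+c_0)\,a_k^*e^{-u_k^*}.$$

Integrating in $y$ shows that $(G,H)$ and $(G^*,H+c_0)$ have the same law at temperature 1. Comparing the means of the last coordinate gives $c_0=0$. Finally,
$$\mathbb E_\tau\psi(G)=\tau^{-d/2}\,\mathbb E_1\big[\psi(G)\,e^{(1-1/\tau)H}\big]$$
for bounded measurable $\psi$, so the laws agree at every temperature.

*Step 3: more outputs.* Let $D>d$. The matrices $\Pi\in\mathbb R^{d\times D}$ for which $\Pi G^*$ has a Jacobian determinant that is not identically zero are dense. For each of them, $\mathcal L_\tau(\Pi G)=\mathcal L_\tau(\Pi G^*)$ for all $\tau$. So the characteristic functions of $\mathcal L_\tau(G)$ and $\mathcal L_\tau(G^*)$ agree on a dense set, hence everywhere. ∎

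### A.9 Proof of Theorem 6

A partial derivative of order at most $m$ involves at most $m$ outputs, and these depend on at most $mr$ linear forms. Discard the other outputs, rotate the two latent spaces separately, and pad if necessary. This reduces the claim to pairs of polynomial maps $\mathbb R^{mr}\to\mathbb R^m$ of degree at most $p$.

The second moment is a positive definite quadratic form in the coefficients. So the admissible pairs lie in a compact semialgebraic set that depends only on $r,p,m,b$.

The differences of mixed moments are polynomials in the coefficients of the pair. By Hilbert's basis theorem, the ideal they generate is generated by those of order at most some $q$.

Let $F_1$ be the largest absolute difference among these moments. Let $F_2$ be the largest absolute difference among the derivatives of $\Lambda$ at $0$ of order at most $m$. These derivatives are polynomials in the coefficients by Lemma 2. By Theorem 1, $F_2$ vanishes wherever $F_1$ does. Fact 2 gives $F_2\le CF_1^\eta$.

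For the sample bound, there are at most $(D+1)^q$ monomials of degree at most $q$ in the outputs. By Hölder's inequality and Gaussian hypercontractivity, their variances are bounded in terms of $p,q,b$. The median-of-means estimator and a union bound give the stated number of samples. ∎
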